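# Adapting to Unknown Non-Stationarity Takes a $\sqrt T$ Context, and Transformers Can Do It at Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that performs reinforcement learning in context remembers only what is in its context window. We determine how long this window must be to adapt to an environment that changes an unknown number $J$ of times in $T$ episodes. For two-armed bandits, the best algorithm with context $W$ misses the optimal dynamic regret $\sqrt{JT}$ by a factor of $\tilde\Theta(1+(T/W^2)^{1/6})$. Optimal adaptation therefore needs a context of about $\sqrt T$, whatever the architecture, although $O(\log^2T)$ suffices when $J$ is known. We then construct a transformer that meets this threshold in every tabular Markov decision process with changing rewards and transitions. Its depth is an absolute constant, and its dynamic regret is optimal in $T$, in the number of changes and in their total amount, up to logarithms.

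## 1 Introduction

A transformer with frozen weights can act as a reinforcement learning (RL) algorithm by reading its past interactions and choosing the next action. Lin et al. (2024) made this precise for stationary problems. Their construction for Markov decision processes (MDPs) performs value iteration, so its depth grows with the episode length $H$.

Chen, Ito and Imaizumi (2025) turned to changing environments. They simulate the MASTER algorithm of Wei and Luo (2021) and state the dynamic regret bound $\tilde O(\min\{\sqrt{JT},\Delta^{1/3}T^{2/3}+\sqrt T\})$, where the number $J$ and the amount $\Delta$ of changes are unknown. Their model receives the whole history and inherits the depth of a base algorithm, which is assumed to be realizable. Their discussion of architecture centers on the ability to forget.

This leaves a basic question: *which resources does adaptation require?* Since old data become misleading, one might expect a short context to be harmless. Since planning and restarting are sequential, one might expect depth to be essential.

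**Our study.** Both expectations turn out to be wrong. Our contributions are as follows.

1. *A sharp law for the context length.* We find the price of adaptation for every context length $W\gtrsim\log^2T$, up to logarithms. The lower bound applies to every model and every training method.
2. *A separation between tracking and adapting.* When $J$ is known, the price disappears. The long context is needed to remember how often the environment changes.
3. *A constant-depth transformer at the threshold.* It has context $\tilde O(\sqrt{SAT})$ in MDPs with $S$ states per step and $A$ actions. It needs no realizability assumption, generated reasoning tokens or recurrent state.

| Study | Environment | Depth | Context | Regret, up to logarithms |
|---|---|---|---|---|
| Lin et al. (2024) | stationary MDP | $O(H)$ | $T$ | $\sqrt T$ |
| Chen et al. (2025) | changing rewards | that of the base | $T$ | $\min\{\sqrt{JT},\Delta^{1/3}T^{2/3}+\sqrt T\}$ |
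| Theorem 2 | changing MDP | $O(1)$ | $\tilde O(\sqrt T)$ | $\min\{\sqrt{JT},\Delta^{1/3}T^{2/3}+\sqrt T\}$ |
| Theorem 1 | two arms | any | $W$ | $(1+(T/W^2)^{1/6})\sqrt{JT}$, tight for the worst $J$ |

*Table 1: Resources and regret. Factors of $S,A,H$ are omitted from the last two columns.*

### 1.1 Related Works

**Approximation capability of transformers.** Anand et al. (2026) run Q-learning at constant depth by feeding continuous latent tokens back to the model. We use the ReLU-attention architecture of Lin et al. (2024), and program it in the style of Weiss et al. (2021).

**Learning with finite recall.** Bandits with finite recall go back to Robbins (1956), and the use of actions as memory appears in Cover (1968). Schneider and Vodrahalli (2024) study bounded recall with full information. These works do not treat an unknown number of changes. Our lower bound hides short good periods of a bad arm, as in Garivier and Moulines (2011).

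**Non-stationary reinforcement learning.** Random exploration at many time scales is due to Auer et al. (2019) and underlies MASTER. For bandits, Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) pay only for changes of the best arm. Zhang (2026) separates main rounds from challenge rounds and doubles the learning rate when challengers gain enough. Our scheduler shares this outline. Its control statistic, however, can be computed from the rewards without replaying its earlier decisions.

**Policy optimization.** Our base learner uses statewise exponential weights with bonuses, as in Luo et al. (2021). It uses waiting times as importance weights, as in geometric resampling (Neu and Bartók, 2016). Static regret $\mathrm{poly}(H)\sqrt{SAT}$ in adversarial MDPs was recently obtained by Kulkarni et al. (2026) and Li and Tsuchiya (2026); see also the model-free method of Levy et al. (2026). We do not claim that rate as new.

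### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(SAHT)$. In the upper bounds we take $T=4^K$ with $K\ge1$. This loses only a constant, since we can repeat the last environment. For $0\le k\le K$, the *level-$k$ blocks* are the consecutive intervals of length $4^k$ that partition $[T]$. There are at most $2T$ blocks in all. We put $n=K+2$.

## 2 Problem Setup

### 2.1 Learning Setup

There are $T$ episodes of $H$ steps. The states form $H$ disjoint layers of size at most $S$, the initial state $s_1$ is fixed, and there are $A\ge2$ actions. In episode $t$, the pair $z=(s,a)$ produces a reward in $[0,1]$ with mean $r_t(z)$ and a next state with law $P_t(\cdot\mid z)$, independently of the past. The environments are fixed in advance, and the learner sees only its own trajectories. Bandits are the case $H=S=1$.

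Let $V_t^\pi$ be the value of policy $\pi$ in episode $t$, and let $V_t^*=\max_\pi V_t^\pi$. We call $V_t^*-V_t^\pi$ the *gap* of $\pi$. With $R_{t,h}$ denoting the realized rewards, the dynamic regret is
$$\mathfrak R_{\mathsf{alg}}(T)=\sum_{t}V_t^*-\mathbb E\sum_{t,h}R_{t,h}.$$

**Definition 1 (Non-stationarity measures).** For an interval $I$, let
$$\Delta_r(I)=\sum_{t,t+1\in I}\max_z|r_{t+1}(z)-r_t(z)|,\qquad \Delta_p(I)=\sum_{t,t+1\in I}\max_z\mathrm{TV}\big(P_{t+1}(\cdot|z),P_t(\cdot|z)\big).$$
We omit $I$ when $I=[T]$. Let $J$ be one plus the number of changes of $(r_t,P_t)$. Let $J^*\le J$ be the least number of intervals partitioning $[T]$ on each of which $P_t$ is constant and one deterministic policy stays optimal.

### 2.2 Transformer

We use the architecture of Chen et al. (2025) with a sliding attention window of $w$ tokens. With $\bar\imath=\min\{i,w\}$, an attention layer with $M$ heads maps the tokens $\mathbf h_i\in\mathbb R^D$ to
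$$\mathbf h_i+\frac1{\bar\imath}\sum_{l=1}^M\ \sum_{i-\bar\imath<j\le i}\mathrm{ReLU}\big(\langle \mathbf Q_l\mathbf h_i,\mathbf K_l\mathbf h_j\rangle\big)\mathbf V_l\mathbf h_j.$$
It is followed by an MLP $\mathbf h\mapsto\mathbf h+\mathbf W_2\mathrm{ReLU}(\mathbf W_1\mathbf h)$ of hidden dimension $D'$. A transformer of depth $L$ composes $L$ such pairs.

### 2.3 Algorithm Induced by a Transformer

State tokens, which hold the integer index of the state, alternate with action tokens, which hold the one-hot action and the reward. Each token also holds a fixed encoding of its position and some random integers drawn independently of the environment. The latter play the role of the `rand` entry of Chen et al. (2025). The action is sampled from the softmax of a linear map of the last output token.

## 3 Main Result

### 3.1 Preparation

**Definition 2 (Context length).** An algorithm has *context $W$* if each action is a function of the time, a random seed, the current episode so far, and the preceding $W$ episodes.

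The function is arbitrary, and the same seed is available at all times. The output of the transformer above depends on at most $Lw$ tokens, so its context is at most $\lceil Lw/(2H)\rceil$.

**Definition 3 (Price of adaptation).** Let
$$\mathrm{Price}(W,T)=\inf_{\mathsf{alg}}\ \sup\ \mathfrak R_{\mathsf{alg}}(T)/\sqrt{JT},$$
where the infimum is over algorithms with context $W$ and the supremum is over all non-stationary two-armed bandits.

### 3.2 Regret Bound

**Theorem 1.** *There are absolute constants $c,c'>0$ such that the following hold.*

1. *For all $W\ge1$, $\mathrm{Price}(W,T)\ge c\,\big(1+(T/W^2)^{1/6}\big)$.*
2. *For all $W\ge c'\log^2T$, $\mathrm{Price}(W,T)=\tilde O\big(1+(T/W^2)^{1/6}\big)$.*
3. *If $J$ is known, context $c'\log^2T$ suffices for regret $\tilde O(\sqrt{JT})$ in two-armed bandits.*

In particular, no model with context $T^{1/2-\epsilon}$ attains the regret bound of Chen et al. (2025) on all environments. The next theorem shows that a shallow transformer attains it once the context reaches the threshold, even in MDPs.

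**Theorem 2.** *Suppose that the rewards are multiples of $1/q$ for a given integer $q\le T$. For all $S,A,H,T$ there is a transformer with*
$$L=O(1),\qquad M=O(\log T),\qquad D,D'=O(A\log^2T),$$
*weights of size $T^{O(1)}$ and context $\tilde O(\sqrt{SAT})$, whose regret on every sequence of MDPs is*
$$\tilde O\Big(\min\Big\{\sqrt{H^5SAJ^*T},\ \ \sqrt{H^5SAT}+\big(H^6SA\,\Delta_r+H^8S^2A^2\Delta_p\big)^{1/3}T^{2/3}\Big\}\Big).$$

The weights do not depend on $J^*$, $\Delta_r$ or $\Delta_p$. The exponents of these quantities and of $T$ cannot be improved (Besbes et al., 2014; Wei and Luo, 2021). The first bound does not charge for reward changes that preserve an optimal policy.

## 4 Proof Outline

Theorem 1 rests on a simple obstruction. An algorithm that repeats the best arm for $W$ steps forgets everything, including whether the environment has been volatile. Remembering costs one bad pull every $W$ steps. The lower bound chooses a frequency of changes at which remembering and forgetting are both expensive. The matching algorithm pays to remember each change for a limited time.

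For Theorem 2, we first design an algorithm without long chains of dependent computations and then implement it.

### 4.1 Operations for Non-Stationary Environments

**Sample-and-hold learner.** Let $m=2\lceil\log(AT^2)\rceil+410$. The learner $\mathtt{HOLD}(\lambda)$ has an integer scale $\lambda\ge1$. Let $c_t(z)$ count its visits to $z$ in episodes $t-\lambda,\dots,t-1$, and define the bonus
$$b_t(z)=m\,2^{-\lfloor\log_2(1+c_t(z))\rfloor}.$$
Write $b_{t,h}$ for the bonus of the pair visited at step $h$. That visit receives the label
$$G_{t,h}=\Big(\sum_{j\ge h}(1-R_{t,j})-Hb_{t,h}-2H\sum_{j>h}b_{t,j}\Big)^+\in[0,H].$$
Let $Q_t(z)$ be the label of the latest visit to $z$ in episodes $t-\lambda+1,\dots,t$, or $0$ if there is none. The policy is
$$\pi_t(a\mid s)\propto\exp\Big(-\eta\sum_{v<t}Q_v(s,a)\Big),\qquad \eta=\frac1{H^2\lambda}.$$
A label is held until the next visit, which takes about the inverse of the visit probability. This supplies importance weights without a transition model or a Bellman recursion.

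Call an interval $I$ *$\lambda$-calm* if $H\Delta_p(I)\le1/\lambda$.

**Proposition 3.** *Suppose that $T'\le T$ episodes are split into $N$ $\lambda$-calm intervals, each with its own deterministic comparator policy. The expected regret of $\mathtt{HOLD}(\lambda)$ against these comparators is at most $8m^2(NH^3\lambda+H^2SAT'/\lambda)$.*

Put $\lambda_k=\lceil2^k\sqrt{SA/H}\rceil$ and $C=\lceil16m^2\sqrt{H^5SA}\rceil$. The regret of $\mathtt{HOLD}(\lambda_k)$ is then at most
$$C\,(N2^k+T'2^{-k}).\tag{1}$$
If $2^k\sqrt{SA/H}<1$, this holds trivially because $C2^{-k}\ge H$.

**Challenge scheduler.** The scheduler runs for $T$ *rounds* of $n$ episodes each. In every round, a fresh uniform cyclic shift assigns the episodes to the *slots* $\star,0,\dots,K$. All policies are fixed at the start of the round. Let $\Gamma=96nC$.

- The *score* of a level-$k$ block of rounds is the reward of slot $k$ minus that of slot $\star$, summed over the completed rounds of the block. The block is *won* if its final score is at least $\Gamma2^k$.
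- Let $\nu_t$ count the won blocks that ended before round $t$, and let $\kappa_t=(K-\lceil\log_4(1+\nu_t)\rceil)^+$. Slot $\star$ runs the *incumbent* $\mathtt{HOLD}(\lambda_{\kappa_t})$, which starts afresh whenever $\kappa_t$ drops.
- Let $\kappa(I)$ be the value of $\kappa_t$ at the first round of a level-$k$ block $I$. Draw $U_I$ uniformly from $[2^K]$. The block is *active* if $U_I\le2^{K+k-\kappa(I)}$, which has probability $p_I=\min\{1,2^{k-\kappa(I)}\}$.
- In an active block, slot $k$ runs a fresh *challenger* $\mathtt{HOLD}(\lambda_k)$. The challenger is *dismissed* once the score is at most $-\Gamma2^k$. A slot without a challenger plays the incumbent's current policy.

Each learner is updated only from the episodes of its own slot.

**Proposition 4.** *Let $0\le k^*\le K$. Suppose that the $nT$ episodes split into $N\le4T4^{-k^*}$ intervals that are $\lambda_{k^*}$-calm, and that on each of them some deterministic policy has gap at most $C2^{-k^*}$ throughout. Then the scheduler has dynamic regret $O(n^4CT2^{-k^*})$.*

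### 4.2 Transformers for Implementing the Operations

The scheduler uses the distant past only through a short list of running totals. The transformer periodically writes these totals into its own actions, in what we call *header* episodes.

**Proposition 5.** *Let $T\ge H^3SA$. There are a transformer with the size and context stated in Theorem 2 and a fixed set of $\tilde O(\sqrt{HSAT})$ header episodes with the following property. Except with probability $1/(HT)$, the transformer plays exactly as the scheduler does on the remaining episodes.*

The theorems are proved in Appendix B, and the propositions in Appendix C.

## 5 Conclusion

Adapting optimally to an unknown number of changes requires a context of about $\sqrt T$, and each shorter context has a precise polynomial price. At that length, constant depth suffices for non-stationary RL in tabular MDPs. Whether gradient-based pretraining finds such a model remains open.

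## Appendix A. Limitation and Discussion

**Regret bound.** We do not claim optimal dependence on $H$, or on $SA$ in the $\Delta_p$ term. The context in Theorem 2 is shown to be optimal only in $T$.

**Architecture.** Theorem 2 uses ReLU attention and a designed positional encoding. The algorithms in parts 2 and 3 of Theorem 1 have the stated context, but we do not bound the size of a transformer for them.

**Pretraining.** The weights are constructed explicitly. We prove no training guarantee and report no experiments.

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 1, part 1

The stationary $\Omega(\sqrt T)$ bound (Auer et al., 2002) shows that the price is at least a positive constant. It therefore suffices to prove the following: if $W\le\sqrt T$, $\rho\ge1$, and an algorithm with context $W$ always has regret at most $\rho\sqrt{JT}$, then $\rho\ge(\sqrt T/W)^{1/3}/29$.

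Put $R=\rho\sqrt T$, $N=\lceil10R\rceil\le11R$ and $B=\lfloor T/(2N)\rfloor$. If $B<W$, then $\rho>\sqrt T/(22W)$ and we are done. Otherwise, divide the first $2BN$ steps into $N$ *cells* of length $2B$. Arm 1 always pays $1/2$, and arm 2 pays $0$ by default.

Fix the seed. Call a time $t>W$ a *trigger* if the algorithm pulls arm 2 at $t$ when its context consists of $W$ pulls of arm 1. Call a cell *triggered* if it is the first cell or contains a trigger. This notion depends only on the seed.

In the default environment, every trigger $t$ has a pull of arm 2 in $[t-W,t]$. Each pull thus accounts for at most two cells, and the expected number of pulls is at most $2R$. Hence the expected number of triggered cells is at most $1+4R\le N/2$.

Now, independently for each cell with probability $1/W$, let arm 2 pay $1$ throughout the second half of the cell. Consider an untriggered cell. Its first half is independent of its coin, and there are two cases.

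- The first half contains $W$ consecutive pulls of arm 1. Since there is no trigger, arm 1 is then pulled until the cell ends. The conditional expected regret is at least $B/(2W)$.
- Otherwise, the first half contains at least $\lfloor B/W\rfloor$ pulls of arm 2. The regret is at least $B/(4W)$.

The expected regret is therefore at least $NB/(8W)\ge T/(32W)$. Also $\mathbb EJ\le1+2N/W\le23R/W$. Jensen's inequality gives
$$\frac T{32W}\le\rho\sqrt{23\rho\,T^{3/2}/W},$$
which rearranges to the claim. ∎

### B.2 Proof of Theorem 1, parts 2 and 3

Use the seed to round the rewards to $\{0,1\}$ without changing their means. Group the steps into *frames* of length $2\beta$, where $\beta=\Theta(\log^2T)$. By padding, we may analyze $T$ frames. Blocks now consist of frames. The context contains the current frame and the last $w_0=\lfloor W/(2\beta)\rfloor-1\ge1$ complete frames. Set
$$\rho=\max\{1,(T/w_0^2)^{1/6}\},\qquad\alpha=\rho/\sqrt T,\qquad\Lambda=\rho^2w_0^2,\qquad\theta=\lceil6\log T\rceil.$$

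**The algorithm.** It keeps a *leader* arm. The periods between switches of the leader are *epochs*. If frame $t$ is the $j$-th frame of its epoch, let $\alpha_t=\max\{\alpha,j^{-1/2}\}$ for $j\le\Lambda$, and $\alpha_t=\alpha$ otherwise.

A level-$k$ block that starts at $t$ launches a *duel* with probability $p_I=\min\{1,2^k\alpha_t\}$. A frame is *coded* if a duel is running, or if $j\le\Lambda$ and $j\equiv1\pmod{w_0}$. We call frames of the second kind *refreshes*. An uncoded frame plays only the leader.

A coded frame plays $\beta$ pairs of arms, each ordered $(1,2)$ or $(2,1)$. The orders spell out the state at the start of the frame. This state consists of the leader, the scores of the running duels, and $j$ if $j\le\Lambda$. It fits in $\beta$ bits.

After each frame, every running duel adds to its score the average reward of the other arm minus that of the leader. A level-$k$ duel stops when its block ends or its score leaves $(-\theta2^k,\theta2^k)$. An exit at the top switches the leader and cancels all duels.

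This algorithm has context $W$. If one of the last $w_0$ frames is coded, it decodes the state and simulates forward. If none is and $t>1$, then no duel is carried over, $j>\Lambda$, and the leader is the arm last played.

**Decomposition.** Call a frame *mixed* if the means change inside it. There are fewer than $J$ mixed frames, and the other frames form at most $J$ stationary *segments*. In those frames, let $\delta_t$ be the mean of the other arm minus that of the leader.

By the maximal Azuma–Hoeffding inequality, except with probability $O(T^{-5})$, every level-$k$ score stays within $\theta2^k/2$ of the sum of its conditional mean increments. The exceptional event contributes $\tilde O(1)$ to each expectation below, so we state pathwise bounds on its complement.

After the first switch in a segment, every running duel started inside that segment. Any further switch in it is therefore to the strictly better arm. It follows that there are at most $3J$ epochs, and their lengths satisfy $\sum\sqrt\ell\le\sqrt{3JT}$.

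A level-$k$ duel ends with score at least $-\theta2^k-1$. Over its frames, $\sum\delta_t^-$ is thus at most $\sum\delta_t^++3\theta2^k$ plus the number of mixed frames. Each frame lies in at most $n$ duels. Hence the regret divided by $2\beta$ is at most the expectation of
$$(n+1)\Big(J+\sum_t\delta_t^+\Big)+3\theta\sum_{\text{duels}}2^k+\#\{\text{refreshes}\}.\tag{2}$$

**Refreshes.** An epoch of length $\ell$ has at most $1+\min\{\ell,\Lambda\}/w_0\le1+\rho\sqrt\ell$ of them.

**Duels.** We have $\mathbb E\sum_{\text{duels}}2^k=\mathbb E\sum_Ip_I2^k$. Fix a level $k$. If the preceding block starts in the same epoch as $I$, then $p_I2^k$ is at most the sum of $\alpha_t$ over that preceding block. There are at most $\min\{3J,T4^{-k}\}$ other blocks, and together they contribute at most $\sqrt{3JT}$. Finally, $\sum_t\alpha_t\le\alpha T+2\sqrt{3JT}$.

**Wrong leaders.** Consider a segment of length $\ell'$ in which the means differ by $\epsilon>0$. The frames with the wrong leader form an interval. Choose $k$ with $2\theta\le\epsilon2^k<4\theta$. A *trial* is a level-$k$ block inside the segment that starts with the wrong leader. At most $\min\{\ell',2\cdot4^k\}$ wrong frames lie outside trials, and they cost at most $6\theta\sqrt{\ell'}$.

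Each trial costs at most $4\theta2^k$. Whether a block is a trial is determined before its launch, so
$$\mathbb E\sum_{\text{trials}}2^k=\mathbb E\sum_{\text{launched trials}}\max\{2^k,1/\alpha_t\}.$$
A launched trial forces a switch by the end of its block, because $\epsilon4^k\ge2\theta2^k$. There is thus at most one launched trial per segment and at most one per epoch. It satisfies $2^k\le\sqrt{\ell'}$. If its epoch has length $\ell$, then either $1/\alpha_t\le\sqrt\ell$, or $\ell>\Lambda$ and $1/\alpha_t\le\rho\sqrt\Lambda\le\rho\sqrt\ell$.

Every term of (2) therefore has expectation $\tilde O(\rho\sqrt{JT})$, which proves part 2.

For part 3, take $w_0=1$, $\Lambda=0$ and $\alpha=\sqrt{J/T}$. There are no refreshes, and both $\alpha T$ and $J/\alpha$ equal $\sqrt{JT}$. ∎

### B.3 Proof of Theorem 2

If $T<H^3SA$, the bound exceeds $HT$ and is trivial. Otherwise take the transformer of Proposition 5. The headers and the failure event cost $\tilde O(\sqrt{H^3SAT})$. Delete the header episodes and pad the rest to $nT$ episodes by repeating the last MDP. This does not increase $J^*$, $\Delta_r$ or $\Delta_p$, and padding only adds regret.

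For the first bound, apply Proposition 4 with $N=J^*$ and the largest $k^*$ such that $4^{k^*}\le T/J^*$.

For the second bound, let
$$\varepsilon=\sqrt{H^5SA/T}+\big((H^6SA\Delta_r+H^8S^2A^2\Delta_p)/T\big)^{1/3}.$$
We may assume $\varepsilon\le H$. Let $k^*$ be the largest integer with $2^{k^*}\le\sqrt{H^5SA}/\varepsilon$. Then $0\le k^*\le K$ and $\lambda_{k^*}\le2H^2SA/\varepsilon$.

Cut the episodes greedily into intervals with $\Delta_r(I)\le\varepsilon/H$ and $\Delta_p(I)\le\varepsilon/(2H^3SA)$. These intervals are $\lambda_{k^*}$-calm, and their number is at most
$$1+\frac{H\Delta_r+2H^3SA\Delta_p}{\varepsilon}\le\frac{3T\varepsilon^2}{H^5SA}\le3T4^{-k^*}.$$
Within $I$, the value of any policy varies by at most $H\Delta_r(I)+H^2\Delta_p(I)$. The optimal policy of the first episode thus has gap at most $3\varepsilon\le C2^{-k^*}$ throughout $I$. Proposition 4 gives regret $\tilde O(\varepsilon T)$. ∎

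## Appendix C. Proofs in Section 4

### C.1 Proof of Proposition 3

We may assume $\lambda\le T'$. Fix a calm interval $I$ with first episode $t_0$, and let $I^\circ=\{t:[t-\lambda,t+\lambda]\subseteq I\}$. Let $d_t(z)$ be the probability, given the past, of visiting $z$ in episode $t$.

Each $\log\pi_t(a\mid s)$ moves by at most $\eta H=1/(H\lambda)$ per episode. Changing the kernel within $I$ moves a visit probability by at most $1/\lambda$. For $t,v\in I$ we therefore have, pathwise,
$$e^{-|v-t|/\lambda}d_t(z)-1/\lambda\ \le\ d_v(z)\ \le\ e^{|v-t|/\lambda}d_t(z)+1/\lambda.\tag{3}$$

**Step 1: the bonus is large enough.** Fix $t\in I^\circ$ and a state $s$. For $z=(s,a)$, the variable $\exp\big(c_t(z)-(e-1)\sum_{v=t-\lambda}^{t-1}d_v(z)\big)$ has mean at most one. By Markov's inequality and (3), with probability at least $1-1/T$, all actions satisfy
$$1+c_t(z)\le5\lambda d_t(z)+3+\log(AT)\le5\lambda d_t(z)+m/2.$$
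Call this event $\mathcal E_t(s)$. It is determined before episode $t$. If $b_t(z)<1$, then $1+c_t(z)>m$, so on this event $1+c_t(z)<10\lambda d_t(z)$. Hence, on $\mathcal E_t(s)$,
$$b_t(z)<1\quad\Longrightarrow\quad \frac{41}{\lambda d_t(z)}\le b_t(z).\tag{4}$$

**Step 2: the holding time is an importance weight.** Suppose that $z=(s,a)$ is visited in episode $t\in I^\circ$ and that $d=d_t(z)\ge41/\lambda$. Condition on everything up to the end of that episode. Let $\zeta$ be the time to the next visit, capped at $\lambda$. The label is held in episodes $t,\dots,t+\zeta-1$.

By (3), for $j\le\lambda$ we have $d_{t+j}\ge d/3$ and $|d_{t+j}-d|\le(2jd+1)/\lambda$. The first inequality gives $\mathbb E\zeta\le3/d$ and $\mathbb E\sum_{j\le\zeta}j\le9/d^2$. Moreover, $\mathbb E\sum_{j=1}^{\zeta}d_{t+j}$ is the probability of a visit within $\lambda$ episodes, which is at least $1-e^{-\lambda d/3}\ge1-2/(\lambda d)$. Thus
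$$|d\,\mathbb E\zeta-1|\le\frac{2+18+3}{\lambda d}.$$

Let $f_v$ be either $1$ or $\pi_v(a\mid s)$. In both cases $|f_{t+j}/f_t-1|\le2j/\lambda$. Therefore
$$\omega:=d\;\mathbb E\sum_{j=0}^{\zeta-1}\frac{f_{t+j}}{f_t}\qquad\text{satisfies}\qquad|\omega-1|\le\frac{41}{\lambda d}.\tag{5}$$

**Step 3: the bonus absorbs the error.** Define
$$Y_{t,h}=\Big(\sum_{j\ge h}(1-R_{t,j}-2Hb_{t,j})\Big)^+,\qquad Y_{t,H+1}=0.$$
For every $\omega\ge0$ with $|\omega-1|\le b_{t,h}$,
$$Y_{t,h}\le\omega G_{t,h}\le1-R_{t,h}+Y_{t,h+1}.\tag{6}$$
This is immediate if $G_{t,h}=0$. Otherwise $Y_{t,h}=(G_{t,h}-Hb_{t,h})^+$ and $G_{t,h}+Hb_{t,h}\le1-R_{t,h}+Y_{t,h+1}$, and (6) follows from $G_{t,h}\le H$.

For $z$ in layer $h$, let $y_t(z)$ be the mean of $Y_{t,h}$ along a trajectory that starts from $z$ and uses the policy, MDP and bonuses of episode $t$. Let $y_t(s)=\sum_a\pi_t(a\mid s)y_t(s,a)$. Put
$$\Phi_t=\mathbb 1[z\text{ is visited in episode }t]\;G_{t,h}\sum_{j=0}^{\zeta-1}f_{t+j}.$$
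On $\mathcal E_t(s)$, relations (4)–(6) give
$$f_t\,y_t(z)\le\mathbb E[\Phi_t\mid\text{episodes before }t]\le f_t\big(1-r_t(z)+P_ty_t(z)\big).$$
This also holds when $b_t(z)\ge1$, since then $\Phi_t=y_t(z)=0$.

Sum over $t\in I^\circ$. Off $\mathcal E_t(s)$, use $y_t\le H$ and $\Phi_t\le H\lambda$. At most $3\lambda$ episodes of $I$ hold a label from outside $I^\circ$. The two choices of $f$ give
$$\mathbb E\sum_{t\in I}\sum_a\pi_t(a|s)Q_t(s,a)\ge\mathbb E\sum_{t\in I^\circ}y_t(s)-H,\tag{7}$$
$$\mathbb E\sum_{t\in I}Q_t(z)\le\mathbb E\sum_{t\in I^\circ}\big(1-r_t(z)+P_ty_t(z)\big)+4H\lambda.\tag{8}$$

**Step 4: exponential weights.** The standard potential bound gives, pathwise and for every action $a^\circ$,
$$\sum_{t\in I}\Big(\sum_a\pi_t(a|s)Q_t(s,a)-Q_t(s,a^\circ)\Big)\le\frac1\eta\log\frac1{\pi_{t_0}(a^\circ|s)}+\frac{\eta H^2|I|}8.$$
If $(s,a^\circ)$ was not visited before $t_0$, then $\pi_{t_0}(a^\circ|s)\ge1/A$. If it was last visited in episode $u$, then $\pi_{t_0}(a^\circ|s)\ge\pi_u(a^\circ|s)/e$, since that label is held for at most $\lambda$ episodes. Hence
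$$\mathbb E\frac1{\pi_{t_0}(a^\circ|s)}\le A+e\sum_u\mathbb E\frac{\mathbb 1[(s,a^\circ)\text{ is visited in }u]}{\pi_u(a^\circ|s)}\le A+eT\le e^m.$$
By Jensen's inequality, (7) and (8), every $z=(s,a^\circ)$ satisfies
$$\mathbb E\sum_{t\in I^\circ}\big(y_t(s)-1+r_t(z)-P_ty_t(z)\big)\le mH^2\lambda+5H\lambda+|I|/\lambda.\tag{9}$$

**Step 5: summation.** Let $e_t(s)$ be $y_t(s)$ minus the comparator's expected sum of $1-R$ from $s$ in episode $t$. If $a^\circ$ is the comparator's action, the summand in (9) equals $e_t(s)-P_te_t(z)$. Replacing $P_t$ by the fixed kernel $P_{t_0}$ changes it by at most $2H\Delta_p(I)\le2/\lambda$. Backward induction over the layers yields
$$\mathbb E\sum_{t\in I^\circ}e_t(s_1)\le H\big(mH^2\lambda+5H\lambda+3|I|/\lambda\big).$$

The expected regret of episode $t$ is at most $\mathbb E[e_t(s_1)+2H\sum_hb_{t,h}]$. The episodes of $I\setminus I^\circ$ cost at most $2H\lambda$.

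To bound the bonuses, cut time into $\lceil T'/\lambda\rceil$ runs of length at most $\lambda$. The $j$-th visit to a pair within a run has bonus at most $2m/j$. Thus $\sum_{t,h}b_{t,h}\le2m^2SAHT'/\lambda$. Adding up over the $N$ intervals proves the proposition. ∎

### C.2 Proof of Proposition 4

Let $g_t\ge0$ be the incumbent's gap averaged over the episodes of round $t$. Write
$$g(I)=\sum_{t\in I}g_t,\qquad\mathcal G=\mathbb E\sum_tg_t,\qquad X=\mathbb E[T2^{-\kappa_T}],\qquad x=T2^{-k^*}\ge\sqrt T.$$
In sums over blocks, $k$ denotes the level of the block.

**Two preliminary facts.** Let $\gamma_t^k\ge0$ be the gap of slot $k$ in the episode assigned to it. Because the shift is uniform, the level-$k$ score increases in round $t$ by
$$g_t-\gamma_t^k+\xi_t^k,\tag{10}$$
where $\xi_t^k$ is a martingale difference with range of length at most $3H$. When slot $k$ has no challenger, the score increment itself has conditional mean zero.

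Call a run *quiet* if no inactive block is won and, in every level-$k$ block, all partial sums of $\xi^k$ are less than $\Gamma2^k/2$ in absolute value. By the maximal Azuma–Hoeffding inequality, a run is quiet with probability at least $1-T^{-3}$.

Next, generate the trajectories from independent seeds, one for each round and slot. For a level-$k$ block $I$, let $\mathcal H_I$ consist of all randomness except $U_I$ and the seeds of slot $k$ during $I$. Before $I$ ends, these excluded variables affect only slot $k$ and the score of $I$. Therefore
$$\kappa(I)\text{ and }g(I)\text{ are }\mathcal H_I\text{-measurable},\qquad\mathbb P(I\text{ is active}\mid\mathcal H_I)=p_I.\tag{11}$$

**Step 1: challengers are cheap.** A challenger finishes with score at least $-\Gamma2^k-H\ge-2\Gamma2^k$. By (10) and $p_I\le2^{k-\kappa_T}$, the total regret is at most
$$n\mathcal G+2\Gamma\,\mathbb E\sum_Ip_I2^k\le n\mathcal G+2n\Gamma X.\tag{12}$$

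**Step 2: wins certify regret.** We have $2^{-\kappa_t}\le2\sqrt{(1+\nu_t)/T}$. Order the won blocks by their last round. The $j$-th one starts when $\nu_t\le j-1$, so it has $2^{\kappa(I)}\ge\sqrt{T/j}/2$. Summing over $j$ gives
$$T2^{-\kappa_T}\le2\sqrt{T(1+\nu_T)}\le2\sqrt T+2\sum_{I\text{ won}}2^{\kappa(I)}.$$
In a quiet run, a won block is active and has $g(I)\ge\Gamma2^k/2$. Hence $2^{\kappa(I)}\le2^k/p_I\le2g(I)/(\Gamma p_I)$. Taking expectations with (11), we obtain
$$X\le3\sqrt T+4n\mathcal G/\Gamma.\tag{13}$$

**Step 3: rounds with $\kappa_t\le k^*$.** Suppose that $\kappa_t$ takes the value $k\le k^*$. Condition on the past and imagine that the new incumbent runs until round $T$, which only adds nonnegative gaps. Given the shifts, it faces a fixed sequence of MDPs. By (1), its expected total gap is at most
$$C(N2^k+T2^{-k})+CT2^{-k^*}\le6CT2^{-k}.$$
Summing over the values taken by $\kappa_t$, these rounds contribute at most $12CX$ to $\mathcal G$. By (13) and $\Gamma=96nC$, this is at most $36C\sqrt T+\mathcal G/2$.

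**Step 4: rounds with $\kappa_t>k^*$.** Call a block *clean* if its level is at most $k^*$ and its episodes lie in one interval of the partition. The maximal clean blocks cover all but at most $N$ rounds. There are at most $T4^{-k^*}$ of them at level $k^*$ and at most $4N$ at each lower level. They therefore satisfy $\sum2^k\le17x$.

Call a clean block *heavy* if $\kappa(I)>k^*$ and $g(I)\ge2\Gamma2^k$. No level-$0$ block is heavy. Starting from the maximal clean blocks, repeatedly split each heavy block into its four children. Each split increases $\sum2^k$ by $2^k$. Since $\kappa_t$ never increases,
$$\sum_{t:\,\kappa_t>k^*}g_t\le NH+2\Gamma\Big(17x+\sum_{I\text{ heavy}}2^k\Big).\tag{14}$$

Condition on $\mathcal H_I$, and suppose that $I$ is heavy and active. If its challenger were never dismissed, its expected total gap would be at most $3C2^k$ by (1). With probability at least $1/2$, that total is at most $6C2^k\le\Gamma2^k/2$. If the run is also quiet, (10) shows that the challenger is not dismissed and that $I$ is won. With (11), this gives
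$$\mathbb E\sum_{I\text{ heavy}}2^k=\mathbb E\sum_{I\text{ heavy, active}}2^{\kappa(I)}\le2\,\mathbb E\sum_{I\text{ won},\ \kappa(I)>k^*}2^{\kappa(I)}+2.$$

Fix $j>k^*$ and consider the last round with $\kappa_t=j$, if there is one. Fewer than $4^{K-j}$ won blocks end before it, and at most $n$ blocks contain it. The last sum is thus at most $\sum_{j=k^*+1}^K2^j(4^{K-j}+n)\le3nx$. So the right side of (14) has expectation $O(n\Gamma x)$.

Steps 3 and 4 give $\mathcal G=O(n\Gamma x)$. Then (13) gives $X=O(n^2x)$, and (12) gives regret $O(n^4Cx)$. ∎

### C.3 Proof of Proposition 5

We call the coordinates of a token *registers*. All registers below are bounded by $T^{O(1)}$.

**Lemma 6.** *Each of the following operations is computed exactly by $O(1)$ layers and heads, with weights of size $T^{O(1)}$.*

1. *Within a token: linear maps, positive parts, comparisons on a fixed grid of spacing $T^{-O(1)}$, and multiplication by a bit.*
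2. *Within a token: the product of a scalar register and a vector of registers.*
3. *A keyed sum $\sum_j\mathbf v_j$ over the tokens $j$ in the window of $i$ that satisfy $O(1)$ equalities $x_i^l=y_j^l$ and one inequality $x_i\ge y_j$ between integer registers.*

*Proof.* Let $B$ be a sufficiently large integer, and let the positional encoding include $1,i,\bar\imath,\bar\imath^2$.

For item 1, use $\mathbb 1[x\ge0]=(x+1)^+-x^+$ for integer $x$, and $bx=(x-B(1-b))^+$ for a bit $b$ and $x\ge0$. Signed values are split into positive and negative parts.

For item 2, when $x_i\ge0$, a head with score $x_i+B(j-i)$ attends only to $j=i$ and writes $x_i\mathbf v_i/\bar\imath$. A second such head, with $x_i=\bar\imath^2$, removes the factor $1/\bar\imath$.

For item 3, the conditions hold exactly when the integer $\phi=x_i-y_j-B\sum_l(x_i^l-y_j^l)^2$ is nonnegative. Once the squares are computed, $\phi$ is bilinear in the two tokens. Two heads give the weight $(\bar\imath+B\phi)^+-(B\phi)^+=\bar\imath\,\mathbb 1[\phi\ge0]$. ∎

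A lookup is a keyed sum with at most one match, and it returns zero if there is none. A sum over a range of rounds is a difference of two keyed sums.

**The program with an unlimited window.** The positional encoding also gives the token type, the step, the round, the place within the round, and the block index at each level. The random registers give the slot of the episode and the variables $U_I$ of the blocks that start in this round.

Define the *life* of slot $k$ to be its current block index, and the life of slot $\star$ to be $\kappa_t$. A *running total* sums values over the current life of one slot, possibly restricted to one pair $z$. The win count is a running total with a single life. The following steps run for all slots in parallel.

1. The last token of each round computes the scores, which are running totals of signed rewards. It emits a dismissal bit for each level and a win bit for each block that ends.
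2. Each token totals the win bits of earlier rounds and obtains $\kappa_t$ by comparisons. The first token of each block emits its activity bit. Running totals of the activity and dismissal bits tell whether a challenger is playing.
3. Each action token looks up its state. It computes $c_t(z)$ within its slot and life, and obtains $b_t(z)$ by comparisons. It also computes its visit number for $z$, which is a running total.
4. The state token at step $h$ of the first episode of round $u+1$ serves as the *record* of step $h$ of round $u$, for every slot whose life is unchanged. It looks up the pair, bonus and visit number of that step. It obtains the label $G$ by a keyed sum over the steps from $h$ onward.
5. Using the visit numbers, each record looks up the label $G'$ and round $u'$ of the preceding visit to the same pair in the same life. It sets $G'=0$ if there is no such visit with $u-u'\le\lambda$.
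6. Each state token in round $t$ computes, for its state $s$ and all actions $a$,
$$\sum_{v<t}Q_v(s,a)=\sum\big[G\lambda-G'(u'+\lambda-u)\big]-\sum\big[G(u+\lambda-t)^+-G'(u'+\lambda-t)^+\big].\tag{15}$$
Both sums range over the records of $(s,a)$ in the current life. The token selects its own slot if a challenger is playing there, and slot $\star$ otherwise. It multiplies by $-\eta$ to obtain the logits.

To check (15), note that each record adds its own label for $\min\{\lambda,t-u\}$ rounds and cancels the part of the preceding hold from round $u$ onward. The first sum is a running total. The second is obtained from keyed sums with one inequality, followed by multiplication by $t$. All actions are handled at once by multiplying the values by the one-hot action of the record. The records needed at step $h$ occur no later than the querying token.

By Lemma 6, the program uses $O(1)$ layers, $O(\log T)$ heads, and $O(A\log^2T)$ registers and hidden units.

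**Shortening the window.** Apart from running totals, every operation looks back at most $\lambda_K+1$ rounds. At any time there are $O(nSAH)$ running totals that belong to current lives. After scaling and separating positive from negative contributions, each is a nonnegative integer of $O(\log T)$ bits.

Divide time into *pages*. A page consists of a header of $O(nSA\log T)$ episodes, followed by $\lambda_K+1$ rounds. The header spells out the running totals for the lives of the next round. It writes one bit per step, most significant bit first, by playing action 1 or 2. The positional encoding gives the page number and, for a header step, the name of its total and the weight $2^j$ of its bit.

Header tokens compute their lives as if they belonged to the next round. Each header action token contributes its bit times $2^j$ to the named total, and contributes to no other sum of the program. The totals are now obtained as follows.

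- A token outside a header takes its keyed sum over the current page only.
- A header token takes its keyed sum over the preceding page. It subtracts the part of that total already written, which is another keyed sum. It outputs the bit $1$ exactly when the remainder is at least $2^j$.

Lives are intervals of rounds. By induction over the pages, these sums therefore equal the true running totals as long as every bit is played correctly. The stored bits are read directly from the input tokens, so the depth does not grow with the number of pages.

A logit margin of $\log(AH^2T^2)$ makes the probability of any wrong bit at most $1/(HT)$. An attention window of two pages suffices, so the context is
$$O(n\lambda_K+nSA\log T)=\tilde O(\sqrt{SAT})$$
episodes. There are at most $1+T/\lambda_K$ pages, and hence $\tilde O(\sqrt{HSAT})$ header episodes. ∎
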